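# An Elementary Proof of the Condensation Transition in Entropy-Constrained Probability Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability vector with $K$ components, drawn uniformly subject to having Shannon entropy exactly $H_0$, changes shape at a critical entropy. Arenaza, Risau-Gusman, Samengo and Hernández derived this transition by saddle-point approximations. We give an elementary proof in the limit $K\to\infty$. Let $H_c=\log K+\gamma-1-(\pi^2-9)/(3\log K)$, and fix a small $\varepsilon>0$. If $H_0\ge H_c+\varepsilon/\log K$, then with high probability all components are $O(\log K/K)$ and follow the canonical single-site density. If $0<H_0\le H_c-\varepsilon/\log K$, then with high probability exactly one component separates from the rest. Its value is $1-H_0/H_c+o(1)$, and the others, once renormalised, are asymptotically exponential. In this range we also obtain the mean and variance of their entropy. Condensation follows from one volume-expanding affine map, and the exact constraint is handled by the Efron–Stein inequality.

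## I. Introduction

Let $P_K$ be the uniform law on the simplex of probability vectors $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$. For large $K$, the entropy $H=-\sum_i\pi_i\log\pi_i$ concentrates at $H^\triangle=\log K+\gamma-1$, where $\gamma$ is Euler's constant [1]. The $j$th largest component is close to $K^{-1}\log(K/j)$ [2].

What does a typical vector look like when its entropy is prescribed? Arenaza *et al.* [3] studied the microcanonical law

$$\mu(d\boldsymbol\pi)\propto\delta\big(H(\boldsymbol\pi)-H_0\big)\,P_K(d\boldsymbol\pi),\qquad 0<H_0<\log K,$$

that is, surface measure on the level set weighted by $1/|\nabla H|$. They found that below a critical entropy one component, the *condensate*, separates from a *fluid* formed by the others. Their derivation is the only one we know. It uses two saddle-point approximations, a second-order expansion of the single-site integral, a Fourier inversion and a Hessian computation, and it takes some properties of the saddle point from numerics. Our aim is to prove the result without these steps.

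Put

$$L=\log K,\qquad n=K-1,\qquad \sigma^2=\frac{\pi^2-9}{3},\qquad H_c=H^\triangle-\frac{\sigma^2}{L},\qquad \Lambda=\log\frac K{H_0}.$$

Let $\alpha\ge\beta$ be the two largest components, and let $\tilde{\boldsymbol\pi}$ be the vector obtained by deleting $\alpha$ and renormalising. For a probability vector $\boldsymbol q$, let $\hat F_{\boldsymbol q}(x)$ be the fraction of its components with $Kq_i\le x$. In the variable $x=K\pi_i$, the single-site density of Ref. [3] is

$$f(x)\propto e^{-bx+\tau x\log x}\ \text{ on }[0,K],\qquad \langle x\rangle_f=1,\qquad \langle x\log x\rangle_f=L-H_0. \tag{1}$$

We write $F$ for its distribution function.

**Theorem.** *Fix $0<\varepsilon<\sigma^2$ and let $K\to\infty$, with $H_0$ allowed to depend on $K$. The statements about $\boldsymbol\pi$ below hold with $\mu$-probability tending to one.*

*(a) Fluid phase. If $H_c+\varepsilon/L\le H_0<L$, then $\alpha=O(L/K)$. Moreover, $\sup|\hat F_{\boldsymbol\pi}-F|=O(L/\sqrt K)$ when $H_0\le L-1/K$, and $\int|\hat F_{\boldsymbol\pi}-F|\,dx\le3/\sqrt K$ otherwise.*

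*(b) Condensation. If $0<H_0\le H_c+\varepsilon/L$, then*

$$\alpha=1-\frac{H_0}{H_c}+O\Big(\frac{\log L}{L}\Big),\qquad \max_i\tilde\pi_i\le\frac{8L^3}{K},\qquad \sup_{x\ge0}\big|\hat F_{\tilde{\boldsymbol\pi}}(x)-1+e^{-x}\big|=o(1).$$

*(c) Sharp threshold and entropy of the fluid. If $0<H_0\le H_c-\varepsilon/L$, then $\alpha\ge\varepsilon/(3L^2)$ and $\max_i\tilde\pi_i=O(L/K)$. In this range,*

$$\langle H(\tilde{\boldsymbol\pi})\rangle_\mu=H^\triangle-\frac{\sigma^2}{\Lambda}+o\Big(\frac1L\Big),\qquad \operatorname{Var}_\mu H(\tilde{\boldsymbol\pi})=\frac{\sigma^2+o(1)}{K}. \tag{2}$$

Parts (a) and (c) locate the transition at $H_c+o(1/L)$, which confirms the $1/\log K$ correction found in Ref. [3]. Part (b) says that the $j$th largest entry of $K\tilde{\boldsymbol\pi}$ is $\log(K/j)+o(1)$ whenever $j/K$ stays away from zero.

Suppose that $H_0\ge K^{-o(1)}$, as happens when $H_0$ or $H_0/H_c$ is fixed. Then $\Lambda\sim L$, and part (c) gives the remaining relations of Ref. [3]:

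$$H(\tilde{\boldsymbol\pi})=H_c+o(1/L),\qquad H_0=h(\alpha)+(1-\alpha)H_c+o(1/L).$$

Here $h$ is the binary entropy. For polynomially small $H_0$, Eq. (2) shows that the coefficient of $1/L$ in the fluid entropy changes.

Condensation caused by a second constraint was studied by Szavits-Nossan, Evans and Majumdar [4]. The closest rigorous work is that of Chatterjee [5], who treats a quadratic constraint. We follow his strategy of transferring concentration bounds to the level set at polynomial cost, but we do not need his local limit theorem. Nam's general theory [6] requires a power-law gap between the constrained observables, which $x$ and $x\log x$ lack. Ottolini [7] treats a discrete relative of the problem and proves localisation on a vanishing fraction of the sites.

Three further ideas are borrowed. The splitting into $\alpha$ and $\tilde{\boldsymbol\pi}$ comes from Ref. [3], together with the intuition that merging condensates frees mass for the fluid. The lower bound in Lemma 1 is a crude Cheeger inequality for product measures, in the spirit of Bobkov and Houdré [8]. Comparing the fluid with a product measure in total variation is familiar from Armendáriz and Loulakis [9].

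Besides Lyapunov's central limit theorem and Pinsker's inequality, we use four standard bounds.

- **Efron–Stein** [10]. The variance of a function of independent variables is at most the sum over $i$ of its expected variance in the $i$th variable alone.
- **Dvoretzky–Kiefer–Wolfowitz (DKW)** [11]. The empirical distribution function of $n$ independent samples is uniformly within $u$ of the true one, except with probability at most $2e^{-2nu^2}$.
- **Bernstein** [12]. For $n$ independent centred variables with $\Pr(|X|>u)\le Ce^{-u/v}$, the average exceeds $u$ in modulus with probability at most $2\exp[-cn\min(u^2/v^2,u/v)]$, where $c>0$ depends only on $C$.
- **Log-concave envelope** [13]. A log-concave density with mean zero and variance one is at most $Ce^{-c|x|}$, with universal constants.

From now on $K$ is large, and $c,C>0$ denote constants that do not depend on $K$ or $H_0$.

## II. Comparing the microcanonical and canonical ensembles

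### A. Solving the constraint for one component

Single out a component $a$, and let $\boldsymbol q$ be the vector of the others, renormalised. With $\eta=H(\boldsymbol q)$, the constraint reads

$$h(a)+(1-a)\eta=H_0. \tag{3}$$

The left side is strictly concave in $a$, equals $\eta$ at $a=0$, and vanishes at $a=1$. So there are at most two roots, and exactly one if $\eta>H_0$.

Let $x_1,\dots,x_K$ be independent positive variables with density $g$ and distribution function $G$. Put $S=\sum_ix_i$ and $\boldsymbol\pi=\boldsymbol x/S$, and define

$$\rho(\,\cdot\,)=\big\langle\mathbf 1_{\{\cdot\}}\,\delta(H(\boldsymbol\pi)-H_0)\big\rangle,\qquad p=\Pr(H(\boldsymbol\pi)\le H_0).$$

For $g(x)=e^{-x}$, the vector $\boldsymbol\pi$ is uniform and independent of $S$, so $\rho$ induces a multiple of $\mu$. Let $\boldsymbol x'$ be $\boldsymbol x$ with its *smallest* entry deleted, and let $\boldsymbol\pi'$ be the normalisation of $\boldsymbol x'$.

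**Lemma 1.** *Suppose that $g\le B$ and $G(x)(1-G(x))\le Bxg(x)$. Let $\omega>0$ be such that $-\log\min_i\pi_i\ge H_0+\omega$ on the level set. Then $H(\boldsymbol\pi')\le H_0$ on the level set, and for every Borel set $A$,*

$$\frac{\rho(\boldsymbol x'\in A)}{\rho(\mathbb R_+^K)}\le\frac{2B^2K^2H_0}{\omega\,p(1-p)}\,\big\langle(x_1+\dots+x_n)\,\mathbf 1_A(x_1,\dots,x_n)\big\rangle. \tag{4}$$

*Proof.* Fix $x_1,\dots,x_n$. Since $\partial H/\partial x_K=-(H+\log\pi_K)/S$, each simple root $x_K$ of $H=H_0$ contributes

$$\frac{S\,g(x_K)}{|H_0+\log\pi_K|} \tag{5}$$

to $\rho$.

We first bound the denominator of (4). Both $\pi_KH_0$ and $-\pi_K\log\pi_K$ lie in $[0,H_0]$. Hence (5) is at least $x_Kg(x_K)/H_0\ge G(1-G)/(BH_0)$. The variance of $\mathbf 1_{\{H\le H_0\}}$ in $x_K$ is at most the sum of $G(1-G)$ over the simple roots. The Efron–Stein inequality therefore gives

$$p(1-p)\le KBH_0\,\rho(\mathbb R_+^K).$$

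For the numerator we may assume, at the cost of a factor $K$, that $x_K$ is the smallest entry. Then $\partial H/\partial x_K\ge\omega/S$, so the root lies on the increasing branch of (3). There is at most one such root, and its existence forces $\eta\le H_0$. Its contribution (5) is at most $2B(x_1+\dots+x_n)/\omega$. ∎

This lemma is all that the proof of condensation in Sec. III needs.

### B. The single-site density

For $M>1$, let $f_{\tau,M}(x)\propto e^{-bx+\tau x\log x}$ on $[0,M]$. Its mean decreases from $M$ to $0$ as $b$ increases, and we choose $b$ so that the mean is one. Put $D_M(\tau)=\langle x\log x\rangle$. The following estimates are proved in Appendix A.

**Lemma 2.** *(i) Fix $0<\theta<1$. Let $M\to\infty$ with $0\le\tau\le\theta/\log M$. Then, uniformly in $\tau$, the density $f_{\tau,M}$ is eventually decreasing, is at most $Ce^{-cx}$, and tends pointwise to $e^{-x}$. Also,*

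$$D_M(\tau)=1-\gamma+(\sigma^2+o(1))\,\tau+O(e^{-M/2}). \tag{6}$$

*(ii) If $H_c+\varepsilon/L\le H_0<L$, then (1) has a unique solution $f$, and it is unimodal. Its variance $v^2$ satisfies $L-H_0\le v^2\le C$, and*

$$f(x)\le\frac Cv\,e^{-c|x-1|/v}. \tag{7}$$

*For $g=f$ we have $p\to1/2$.*

### C. The distribution of components above the threshold

We now prove part (a). Suppose first that $H_0\le L-1/K$, so that $v\ge K^{-1/2}$ and $f\le C\sqrt K$. To the left of the mode, $F(x)\le xf(x)$. To the right, $F(x)\le x\sup f$ and $1-F(x)\le Kf(x)$. Thus Lemma 1 applies to $g=f$ with $B=K^2$ and $\omega=1/K$. Since $x_1+\dots+x_n\le K^2$, the right side of (4) is at most $K^{10}\Pr(A)$.

Let $A$ be the event that $n$ samples from $f$ violate one of the following conditions:

- their maximum is at most $CL$;
- their sum is within $vL\sqrt K$ of $n$;
- their empirical distribution function is uniformly within $L/\sqrt K$ of $F$.

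By (7), Bernstein and DKW, $\Pr(A)\le K^{-11}$ if $C$ is large. So $\boldsymbol x'$ satisfies all three conditions with probability at least $1-1/K$ under the normalised $\rho$.

Restoring the smallest entry gives $|S/K-1|\le2vL/\sqrt K$. Since $xf(x)\le C/v$, rescaling the argument of $F$ by $S/K$ changes its value by $O(L/\sqrt K)$. Hence $\boldsymbol\pi$ satisfies the conclusions of (a), and $S\le2K$.

It remains to identify the law of $\boldsymbol\pi$. On this level set $\alpha\le1/2$, since otherwise $H\le\log2+L/2$. The cutoff $x_i\le K$ is therefore inactive when $S\le2K$. There the product density is proportional to $\exp[-bS+\tau S(\log S-H_0)]$, which depends only on $S$. So $\rho$, conditioned on $S\le2K$, gives $\boldsymbol\pi$ exactly the law $\mu$.

Now suppose that $H_0>L-1/K$. Let $\varphi(x)=x\log x-x+1\ge0$. Then $\sum_i\varphi(K\pi_i)=K(L-H_0)<1=\varphi(e)$, so $\alpha<e/K$. Pinsker's inequality gives $\langle|x-1|\rangle\le\sqrt{2/K}$ under both $\hat F_{\boldsymbol\pi}$ and $F$. The triangle inequality completes the proof of (a).

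## III. Condensation from a volume-expanding map

In this section and the next, $0<H_0\le H_c+\varepsilon/L$. Set

$$\omega=\max\{1/3,\ \log(1/H_0)-H_0\},\qquad\text{so that}\qquad\omega\le\Lambda\le4L\omega.$$

This number equals $1/3$ when $H_0\ge1/2$. Its only purpose is to cover very small $H_0$.

Any probability vector with entropy at most $H_0$ has $\alpha\ge e^{-H_0}$ and $\beta\le1-\alpha\le H_0$. Consequently,

$$\log\max\{\alpha/\beta,\ 3/2\}\ge\omega. \tag{8}$$

We apply Lemma 1 with $g(x)=e^{-x}$ and $B=1$. Our $\omega$ is admissible because $\min_i\pi_i\le\min\{1/K,H_0\}$ and $L-H_0\ge1-\gamma>1/3$. Chebyshev's inequality shows that $H=\log S-S^{-1}\sum_ix_i\log x_i$ equals $H^\triangle+O(K^{-1/2})$ in probability. Since $\varepsilon<\sigma^2$, it follows that $p\le1/2$.

To bound $p$ from below, let $H_-=(1-1/K)H_0$ and $a_0=H_0/(K^2\omega)$. Then $h(a_0)\le a_0(1+L+\Lambda+\log\omega)\le H_0/K$. Under $P_K$, a given component $a$ has density $n(1-a)^{n-1}$ and is independent of $\boldsymbol q\sim P_n$. If $a\le a_0$ and $\eta\le H_-$, the entropy is at most $H_0$. Hence $p\ge a_0P_n(H\le H_-)$, and (4) becomes

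$$\mu(\boldsymbol\pi'\in A)\le4K^5\,\frac{P_n(A\cap\{H\le H_0\})}{P_n(H\le H_-)}. \tag{9}$$

It now suffices to compare ordinary volumes.

### A. Excluding a second condensate

Let $y=L^2H_0/(K\omega)$. Consider the vectors $(q_1,\dots,q_n)$ of entropy at most $H_0$ whose two largest entries are $q_1\ge q_2>y$. We apply an affine map to them in two steps.

First, move half of $q_2$ to $q_1$. This halves volumes. By (8), it lowers the entropy by

$$\int_0^{q_2/2}\log\frac{q_1+u}{q_2/2+u}\,du\ \ge\ \frac{q_2}{2}\log\Big(\frac{q_1}{q_2}+\frac12\Big)\ \ge\ \frac{y\omega}{2}=\frac{L^2H_0}{2K}.$$

Second, multiply all entries except the first by $r=1+L^2/(4K)$, taking the required mass from the first. There is enough mass, because $q_1\ge\max\{y,e^{-H_0}\}\ge L^2/K$. This step multiplies volumes by $r^{n-1}$. It is a dilation about a vertex, where the concave function $H$ vanishes, so it multiplies the entropy by at most $r$.

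The image has entropy at most $r(1-L^2/(2K))H_0\le H_-$. The original set therefore has probability at most $2r^{1-n}P_n(H\le H_-)$. Summing over the positions of the two largest entries and using (9), we get

$$\mu(\beta>y)\le8K^7r^{1-n}\le e^{-L^2/5}. \tag{10}$$

### B. The magnitude of the condensate

The value of $\alpha$ is now forced by the constraint. For any root $a$ of (3), put $\lambda=H_0/(1-a)\ge\eta$. Dividing (3) by $1-a$ gives

$$\lambda-\log\lambda=\Lambda-(L-\eta)+\frac{a\log(1/a)}{1-a}.$$

The last term lies in $[0,1]$, and $\eta\le L$. Thus $\lambda\le2\Lambda$ always, and

$$\eta=L-O(\log L)\quad\Longrightarrow\quad 1-a=\frac{H_0}{\Lambda+O(\log\Lambda)}. \tag{11}$$

Take $a=\alpha$. On the event $\beta\le y$,

$$\max_i\tilde\pi_i=\frac{\beta\lambda}{H_0}\le\frac{2L^2\Lambda}{K\omega}\le\frac{8L^3}{K}. \tag{12}$$

Then $\eta\ge-\log\max_i\tilde\pi_i=L-O(\log L)$, so (11) applies. Since $\Lambda=L-\log H_0$ and $|H_0\log H_0|\le L\log L$, we obtain $\alpha=1-H_0/H_c+O(\log L/L)$.

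### C. The ranked fluid components

Fix $\delta>0$. Call $\boldsymbol q$ *$\delta$-atypical* if $\sup_{x\ge0}|\hat F_{\boldsymbol q}(x)-1+e^{-x}|>\delta$. A uniform vector is a normalised sample of independent exponentials. By DKW and Bernstein, a uniform vector with $n-1$ entries is $\delta/2$-atypical with probability at most $e^{-4kK}$, for some $k=k(\delta)\in(0,1)$. Put $m_\pm=e^{\pm k}H_0/\Lambda$.

Suppose that $\beta\le y$ and that $\tilde{\boldsymbol\pi}$ is $\delta$-atypical. By (11), $\boldsymbol\pi'$ has an entry of size at least $1-m_+$. Its other entries, renormalised, differ from $\tilde{\boldsymbol\pi}$ by one deletion and a factor $1+O(1/K)$, so they are $\delta/2$-atypical. By independence, such vectors have $P_n$-probability at most $n\,m_+^{n-1}e^{-4kK}$.

On the other hand, $m_-<1$, and every vector with $q_1\ge1-m_-$ has entropy at most

$$m_-\big(L+\log(e/m_-)\big)\le m_-(\Lambda+\log\Lambda+2)\le H_-.$$

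Hence $P_n(H\le H_-)\ge m_-^{n-1}$. By (9) and (10), the fluid is $\delta$-atypical with probability at most $4K^6e^{-2kK}+e^{-L^2/5}$. This proves part (b).

## IV. The entropy of the fluid below the threshold

Assume now that $H_0\le H_c-\varepsilon/L$. We prove part (c) by showing that the fluid is close, in total variation, to a normalised independent sample from $f_{\tau,M}$. Here $M=L^4$ and $\tau$ is chosen below.

At a root of (3), the derivative of the left side with respect to $a$ is $-\ell$, where

$$\ell=\eta+\log\frac a{1-a}=\frac{H_0+\log a}{1-a}.$$

### A. Choosing the tilt

For $0\le\tau\le(1+\varepsilon)/L$, Eq. (6) and $\sigma^2<1/2$ give

$$\eta_*:=\log n-D_M(\tau)=H^\triangle-\sigma^2\tau+o(1/L)\ge H_0+\frac{\varepsilon}{2L}.$$

So (3) with $\eta=\eta_*$ has a unique root $\alpha_*$, and $\alpha_*\ge1-H_0/\eta_*\ge\varepsilon/(2L^2)$. By (11), the corresponding value of $\ell$ is $\ell_*=\Lambda+O(\log\Lambda)$.

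Since $\Lambda\ge L-\log L$, the continuous map $\tau\mapsto1/\ell_*$ sends $[0,(1+\varepsilon)/L]$ into itself. We take a fixed point. Then

$$\tau=1/\ell_*,\qquad\eta_*=H^\triangle-\sigma^2/\Lambda+o(1/L). \tag{13}$$

### B. The law of the fluid

Condition $\mu$ on $\beta\le y$. To keep $\ell$ away from zero, we select the component $a$ as follows.

- If $\alpha\ge2\beta$, select the largest. Then $\boldsymbol q=\tilde{\boldsymbol\pi}$, and $\ell\ge\log(\alpha/\beta)\ge\omega$ by (8).
- Otherwise select the smallest. Then $\boldsymbol q=\boldsymbol\pi'$, $\ell\le-\omega$ and $\eta\le H_0$.

In both cases $\max_iq_i\le8L^3/K$, by (12) or because $\alpha<2y\le6L^3/K$. Integrating the delta function over $a$ shows that the density of $\boldsymbol q$ with respect to $P_n$ is proportional to

$$\sum_a\frac{(1-a)^{n-1}}{|\ell|}. \tag{14}$$

The sum is over the roots of (3), at most two, for which $\beta\le y$ and the rule selects $a$.

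We expand this weight around $\eta_*$. For any root with $\eta=L-O(\log L)$, set

$$\Delta=\eta-\eta_*,\qquad1+z=\frac{1-\alpha_*}{1-a}.$$

Then $z\ge-\alpha_*$, and $z=o(1)$ by (11). Subtracting the two instances of (3) gives

$$\Delta=\ell_*z+\frac{d(a\|\alpha_*)}{1-a},$$

where $d$ is the binary relative entropy. Since $0\le d(a\|\alpha_*)\le(a-\alpha_*)^2/[\alpha_*(1-\alpha_*)]$, the last term lies between $0$ and $2z^2/\alpha_*$. When $z<0$ it is at most $2|z|$. For either sign of $z$, therefore, $|z|\le|\Delta|/(\ell_*-2)\le2|\Delta|/L$.

Using $\alpha_*\ge\varepsilon/(2L^2)$, we conclude that $\log(1+z)=\tau\Delta+O(\Delta^2/L)$. Up to a common constant, each term of (14) is thus

$$\kappa\,e^{-n\tau\Delta+O(n\Delta^2/L)},\qquad\kappa=\frac{(1+z)\ell_*}{|\ell|}\le CL. \tag{15}$$

If $|\Delta|\le L^{-2}$, then $|z|\le2L^{-3}$, so $a/\alpha_*\to1$ and $\kappa\to1$. Otherwise $\kappa\le CL\le e^{n\Delta^2/L}$.

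### C. Mean and variance

Draw $x_1,\dots,x_n$ independently from $f_{\tau,M}$. Now let $S=\sum_{i\le n}x_i$ and $\boldsymbol q=\boldsymbol x/S$. Where $n/2\le S\le2n$ and $\max_iq_i\le8L^3/K$, the cutoff $M$ is inactive. There the density of $(S,\boldsymbol q)$ is proportional to

$$S^{n-1}e^{-bS+\tau S(\log S-\eta)}=\psi(S)\,e^{-\tau S\Delta},$$

for a function $\psi$ of $S$ alone. Reweight the sample by $e^{\tau S\Delta}$ times the sum of the terms (15), restricted to this range of $S$. The weight is

$$W=\mathbf 1_{\{n/2\le S\le2n\}}\sum_a\kappa\,e^{\tau(S-n)\Delta+O(n\Delta^2/L)}.$$

After reweighting by $W/\langle W\rangle$, the vector $\boldsymbol q$ has exactly the law (14). We show that $W$ is close to one.

Let $D=D_M(\tau)$, and let $Y=(Y_1,Y_2)$ be the average of the centred vectors $(x_i-1,\ x_i\log x_i-D)$. Then

$$\Delta=\log(1+Y_1)+\frac{DY_1-Y_2}{1+Y_1}. \tag{16}$$

Where $W\ne0$, we have $|\Delta|\le C|Y|$, and $|Y|\le C\log L$ because $\log x_i\le4\log L$. It follows that $W\le Ce^{Cn|Y|^2/L}$.

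By Lemma 2(i), the summands of $Y$ have tails at most $Ce^{-cu/\log L}$. Bernstein's inequality gives

$$\Pr(|Y|>u)\le4e^{-cnu^2/(\log L)^2}\qquad(0\le u\le C\log L). \tag{17}$$

Since $(\log L)^2=o(L)$, the second moment $\langle W^2\rangle$ is bounded.

Under the product law, $\sqrt n\,Y$ has bounded moments of every order, and $\max_ix_i\le CL$ with probability tending to one. For a typical sample, then, $|\Delta|\le L^{-2}$, and (3) has a single root $a\sim\alpha_*$. The other components are at most $CLH_0/(K\Lambda)\le\min\{y,a/2\}$, so this root is selected. Hence $W\to1$ in probability, and the second-moment bound gives

$$\langle|W-1|\rangle\to0.$$

The bounds $a\ge\varepsilon/(3L^2)$ and $\max_iq_i\le CL/K$ therefore hold with probability tending to one under (14).

By (16), $\Delta=(1+D)Y_1-Y_2+O(|Y|^2)$ for small $Y$. Here $1+D\to2-\gamma$, and for a unit exponential $\operatorname{Var}[x\log x-(2-\gamma)x]=\sigma^2$ (Appendix A). So $\sqrt n\,\Delta$ is asymptotically normal with mean zero and variance $\sigma^2$, both before and after reweighting. By Cauchy–Schwarz, $\langle Wn^2\Delta^4\rangle$ is bounded. Thus the mean and variance of $\sqrt n\,\Delta$ under (14) converge to $0$ and $\sigma^2$.

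Finally, the rule selects the smallest component only if $\eta\le H_0$, which forces $|Y|\ge c/L$. By (17) and Cauchy–Schwarz, this has probability $o(K^{-2})$ under (14). By (10), the discarded event $\beta>y$ also has probability $o(K^{-2})$. Entropies are at most $L$, so we may replace $a$ by $\alpha$ and $\boldsymbol q$ by $\tilde{\boldsymbol\pi}$ in all these conclusions. Together with (13), this proves part (c).

## V. Conclusions

Condensation follows from a comparison of volumes. Moving mass from the second largest component to the largest lowers the entropy, and the saving pays for a dilation of the whole fluid. Vectors with two large components are therefore rare, and the constraint then fixes the size of the largest one.

For all $0<H_0<\log K$, the theorem gives $\alpha=\max\{0,1-H_0/H_c\}+O(\log L/L)$ with high probability, so the limiting order parameter is continuous. The correction to $H^\triangle$ is the product of two factors: the tilt $1/\log K$ that a condensate imposes near the threshold, and the linear response $\sigma^2$ of the fluid. We make no claim about the position of the threshold on scales finer than $1/\log K$.

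## Appendix A: Estimates for the single-site density

Differentiating at fixed mean gives

$$D_M'(\tau)=\operatorname{Var}(x\log x)-\frac{\operatorname{Cov}(x,x\log x)^2}{\operatorname{Var}x}>0. \tag{A1}$$

For a unit exponential, the values of $\Gamma'(2)$, $\Gamma'(3)$ and $\Gamma''(3)$ give

$$\langle x\log x\rangle=1-\gamma,\qquad\operatorname{Cov}(x,x\log x)=2-\gamma,\qquad\operatorname{Var}(x\log x)=(2-\gamma)^2+\sigma^2.$$

**Proof of Lemma 2(i).** For fixed $b>\theta$, the function $e^{-bx+\tau x\log x}\mathbf 1_{\{x\le M\}}$ is at most $e^{-(b-\theta)x}$ and tends to $e^{-bx}$. After normalisation, its mean tends to $1/b$. By monotonicity, the value of $b$ that gives mean one tends to $1$.

This yields the envelope and the pointwise limit. The density decreases because $-b+\tau+\tau\log x\le-b+\tau+\theta<0$. By dominated convergence, (A1) tends to $\sigma^2$. These limits hold along every admissible sequence of $\tau$, so they are uniform.

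At $\tau=0$, the mean condition is $1/b-M/(e^{bM}-1)=1$. Hence $b=1+O(e^{-M/2})$ and $D_M(0)=1-\gamma+O(e^{-M/2})$. Integrating (A1) gives (6). ∎

**Proof of Lemma 2(ii).** Write $D=L-H_0$. For $f=f_{\tau,K}$, integration by parts gives

$$\tau\langle(x-1)\log x\rangle=\int_0^K(x-1)f'(x)\,dx\ge-1.$$

Since $\langle\log x\rangle\le0$, it follows that $D_K(\tau)\le1/|\tau|$ for $\tau<0$. By (6), $D_K((1-\varepsilon)/L)>D$. So $D_K(\tau)=D$ has a unique solution, and it satisfies $\tau<(1-\varepsilon)/L$.

If $\tau\ge0$, unimodality and (7) follow from part (i). If $\tau<0$, they follow from the log-concavity of $f$. The bound $\varphi(x)\le(x-1)^2$ gives $D\le v^2$, and $1/2\le F(2)\le2C/v$ shows that $v$ is bounded.

To find the limit of $p$, put $\xi=(x-1)/v$ and $w=(\varphi(x)-Dx)/v^2$. The variable $w$ is centred and satisfies $|w|\le\xi^2+x$, so its moments are bounded by (7).

Its variance is also bounded below. Indeed, $d^2w/d\xi^2=1/x\ge c$ on $|\xi|\le2$, so the part of this interval where $|w|\le\delta$ has length $O(\sqrt\delta)$. The density of $\xi$ is bounded, and $\Pr(|\xi|\le2)\ge3/4$. Hence $\Pr(|w|>\delta)\ge1/2$ for a small fixed $\delta$.

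Now use the identity

$$\frac{S}{v^2}\big(H_0-H(\boldsymbol\pi)\big)=\sum_{i=1}^Kw(x_i)-\frac{K\varphi(S/K)}{v^2}.$$

The subtracted term is nonnegative and has mean at most one. Dividing by $\sqrt K$ and applying Lyapunov's theorem gives $p\to1/2$. ∎

**The critical window.** The canonical description also holds when $|H_0-H_c|\le\varepsilon/L$. There, (6) with $M=L^4$ supplies a density $f_{\tau,M}$, with $0\le\tau\le3/L$, that has the two moments in (1). Its relative entropy with respect to $e^{-x}$ tends to zero. The solution of (1) minimises that relative entropy among densities on $[0,K]$ with those moments. By Pinsker's inequality, $F$ tends uniformly to $1-e^{-x}$. Part (b), in which now $\alpha\to0$, then gives $\sup|\hat F_{\boldsymbol\pi}-F|\to0$ in probability.

## References

[1] E. Slud, Entropy and maximal spacings for random partitions, Z. Wahrsch. Verw. Gebiete **41**, 341 (1978).

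[2] I. Bairamov, A. Berred, and A. Stepanov, Limit results for ordered uniform spacings, Stat. Papers **51**, 227 (2010).

[3] B. Arenaza, S. Risau-Gusman, I. Samengo, and D. G. Hernández, Condensation transition in entropy-constrained probability spaces, arXiv:2605.08967.

[4] J. Szavits-Nossan, M. R. Evans, and S. N. Majumdar, Constraint-driven condensation in large fluctuations of linear statistics, Phys. Rev. Lett. **112**, 020602 (2014).

[5] S. Chatterjee, A note about the uniform distribution on the intersection of a simplex and a sphere, arXiv:1011.4043.

[6] K. Nam, Large deviations and localization of the microcanonical ensembles given by multiple constraints, arXiv:1809.04138.

[7] A. Ottolini, Optimal support and condensation in random allocations, arXiv:2609.24848.

[8] S. G. Bobkov and C. Houdré, Isoperimetric constants for product probability measures, Ann. Probab. **25**, 184 (1997).

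[9] I. Armendáriz and M. Loulakis, Conditional distribution of heavy tailed random variables on large deviations of their sum, arXiv:0912.1516.

[10] B. Efron and C. Stein, The jackknife estimate of variance, Ann. Statist. **9**, 586 (1981).

[11] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. **18**, 1269 (1990).

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sec. 2.8.

[13] A. K. H. Kim and R. J. Samworth, Global rates of convergence in log-concave density estimation, arXiv:1404.2298, Theorem 5(a).
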